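# Clip-Low Raises and Clip-High Lowers Long-Run Entropy without a Heavy Head: Sharp Thresholds for Entropy Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2025) proved that the lower clip of PPO and GRPO pushes policy entropy up and the upper clip pushes it down. Their theorem concerns one update, holds to first order, and requires an almost deterministic policy. We first find the optimal head probability for this one-step statement. We then prove a version for an entire training run of a tabular softmax policy, with no head assumption and no expansion in the step size. Under random rewards, an explicit number $\lambda$ decides whether entropy collapses: from every initial policy, collapse has probability one if $\lambda<0$ and zero if $\lambda>0$. In the first case, cumulative entropy is asymptotic to an explicit multiple of $\log^2T$. In the second, its expectation is $T^{\min\{\kappa,1\}+o(1)}$ for the worst initial policy without a majority action, where $\kappa$ is also explicit. Both $\lambda$ and $\kappa$ are monotone in each clipping threshold. For symmetric advantages and an inner loop that reaches the clips in small steps, the phase boundaries are $1/\varepsilon_{\rm low}-1/\varepsilon_{\rm high}=1$ and $1/\varepsilon_{\rm low}-1/\varepsilon_{\rm high}=2$.

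## 1 Introduction

Language models trained by reinforcement learning with verifiable rewards (RLVR) often lose most of their entropy, and with it their ability to explore (Cui et al., 2025). A common remedy is to loosen the upper clip in the PPO or GRPO objective (Schulman et al., 2017; Shao et al., 2024), as DAPO does (Yu et al., 2025).

Park et al. (2025) explained why this helps. They split the first-order entropy change into a reward term and two clipping terms. They then determined the signs of the clipping terms under a *heavy-head assumption*, which for a vocabulary of 152,000 tokens requires one token to have probability above $0.98$. Their experiments show more than their theorem covers. With random rewards, symmetric clipping steadily lowers entropy, while removing the upper clip raises it. They also suggest that a phase diagram in the two thresholds may exist. Since the two clipping terms have opposite signs, the signs alone leave a question open: *which clip prevails over a whole training run?*

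**Contribution.** We strengthen their sign theorem in three ways.

1. *Optimal one-step conditions.* For a vocabulary of size $n$, their proofs allow tail mass about $0.17/\log n$. The correct bound is $1/2$ for policy gradient and $(1+o(1))\log\log n/\log n$ for natural policy gradient (Theorem 2.1). We also give a comparison with no Taylor remainder (Theorem 2.2).
2. *An exact long-run law.* For arbitrary bounded rewards, we compute the asymptotic cumulative entropy of a collapsing run. Its leading constant is monotone in each threshold, in the direction of the one-step theorem (Theorem 2.4).
3. *A phase diagram without a heavy head.* For random rewards, every $n$ and every initial policy, we locate the collapse threshold. We also determine the exact worst-case growth exponent of cumulative entropy (Theorem 2.5 and Corollary 2.6). This is our main result.

### 1.1 Related works

**One-step entropy formulas.** First-order identities appear in Cui et al. (2025), Park et al. (2025) and S. Wang et al. (2026). Luo et al. (2026) show that the effect of reinforcing a token changes sign at a unique, policy-dependent probability. YSS et al. (2026) determine the sign for tokens with $\pi(a)<\sum_b\pi(b)^2$. We use their convexity argument for the sufficiency half of Theorem 2.1(a). Z. Wang et al. (2026) prove a first-order sign law for mismatched samplers and solve a deterministic two-level model of that effect.

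**Clipping and random rewards.** Shao et al. (2025) attributed the effect of random rewards to a clipping bias. Chen et al. (2026) bound the expected entropy change of one update under such rewards. Petrenko et al. (2026) study how clipping limits the entropy change of an update. To our knowledge, no earlier work gives a sharp collapse criterion, or long-run entropy asymptotics, in terms of the clipping thresholds.

**Stochastic softmax dynamics.** For unclipped gradient bandits, Mei et al. (2024) prove convergence at every constant step size, and Baudry et al. (2025) find step-size thresholds between logarithmic and polynomial regret. Robertson et al. (2025) prove that every action is sampled infinitely often, and our Lemma C.1 is the analogue for clipped updates. Tracking $e^{-\theta_a}$ together with the conserved sum of the logits is a device from this literature; see also Jia and Ouyang (2026). We borrow growth rates of rare types and power-law Lyapunov functions from stochastic persistence theory (Schreiber et al., 2011). The exponent $\kappa$ is of the kind studied by Kesten (1973).

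### 1.2 Notation and preliminaries

Fix a state with $n\ge2$ actions. The policy is $\pi_\theta(a)=e^{\theta_a}/\sum_be^{\theta_b}$, its entropy is $\mathcal H(\pi)=-\sum_a\pi(a)\log\pi(a)$, and $e_a$ is a coordinate vector. All policies have full support.

**Clipped objective.** For $\varepsilon_{\rm low}\in(0,1]$ and $\varepsilon_{\rm high}\in(0,\infty]$, a sample with ratio $r$ and advantage $A$ contributes
$$\min\{rA,\ \operatorname{clip}(r,1-\varepsilon_{\rm low},1+\varepsilon_{\rm high})A\}.$$
We take its derivative in $r$ to be $A\chi(r,A)$. Here $\chi=0$ if $A<0$ and $r<1-\varepsilon_{\rm low}$, or if $A>0$ and $r>1+\varepsilon_{\rm high}$. Otherwise $\chi=1$. Decreasing a threshold makes the corresponding clip stronger.

**First-order decomposition.** Given a current policy $\pi$ and a rollout policy $\pi_{\rm old}$, the clipping sets are
$$X=\{a:\pi(a)/\pi_{\rm old}(a)<1-\varepsilon_{\rm low}\},\qquad Y=\{a:\pi(a)/\pi_{\rm old}(a)>1+\varepsilon_{\rm high}\}.$$
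Put $Q_\pi(a)=\pi(a)(\log\pi(a)+\mathcal H(\pi))$. Then $\partial\mathcal H/\partial\theta_a=-Q_\pi(a)$ and $\sum_aQ_\pi(a)=0$. For policy gradient (PG) and natural policy gradient (NPG), define
$$G^{\rm PG}(a)=\sum_b\pi(b)Q_\pi(b)-Q_\pi(a),\qquad G^{\rm NPG}(a)=-\log\pi(a)-\mathcal H(\pi).$$
Park et al. (2025, Theorems 2.1 and 2.2) show that the first-order entropy change is a nonnegative multiple of $\mathbb E[AG]+I_{\rm low}-I_{\rm high}$, where $a\sim\pi$ and
$$I_{\rm low}=\mathbb E[\max(-A,0)\,G(a)\mathbf 1_{a\in X}],\qquad I_{\rm high}=\mathbb E[\max(A,0)\,G(a)\mathbf 1_{a\in Y}].$$

## 2 Theoretical analysis of clipping

### 2.1 Setup

At rollout $t=0,1,\dots$, draw $a_1,\dots,a_K$ independently from $\pi_t=\pi_{\theta_t}$. We allow two ways of generating advantages.

- **Group model.** Here $K\ge2$, and each action has a fixed bounded reward law. Rewards $R_i$ are drawn independently given the actions, and $A_i=R_i-\frac1K\sum_lR_l$.
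- **Single-sample model.** Here $K=1$, and $A_1$ is independent of the action. Its law is fixed, bounded, centered and nondegenerate.

*Random rewards* means either the single-sample model, or the group model with one nondegenerate reward law shared by all actions.

The batch is used for $m\ge1$ gradient steps of any fixed size $\eta>0$. Starting from $\phi_0=\theta_t$, set
$$\phi_{j+1}=\phi_j+\eta\sum_{i=1}^KA_i\,r_{ij}\,\chi(r_{ij},A_i)\,(e_{a_i}-\pi_{\phi_j}),\qquad r_{ij}=\frac{\pi_{\phi_j}(a_i)}{\pi_t(a_i)},\tag{1}$$
and let $\theta_{t+1}=\phi_m$. The sum of the logits is conserved, and we normalize it to zero. We measure exploration by the cumulative entropy
$$\mathcal E_T=\sum_{t<T}\mathcal H(\pi_t).$$

### 2.2 One-step analysis of entropy change

Our first result places no restriction on how $\pi$ was obtained from $\pi_{\rm old}$.

**Theorem 2.1.** *Let $A$ be bounded, with an arbitrary conditional law given the action. Suppose an action $h$ satisfies*

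*(a) for PG, $\pi(h)\ge1/2$;*

*(b) for NPG, $n\ge4$ and $1-\pi(h)\le\log\log n/\log n$.*

*Then $I_{\rm low}\ge0$ if $h\notin X$, and $I_{\rm high}\ge0$ if $h\notin Y$.*

*Both conditions are sharp whenever $\varepsilon_{\rm low}\le1/2$ and $\varepsilon_{\rm high}<\infty$. For every $n\ge3$, each conclusion can fail if $1/2$ in (a) is lowered. For every $\zeta>0$ and all large $n$, each can fail if the bound in (b) is multiplied by $1+\zeta$.*

Park et al. (2025, Theorems 2.6 and 2.7) take $\pi$ to be one step away from $\pi_{\rm old}$, after a single sample of the head. They show that their hypotheses force $h\notin X\cup Y$ and
$$1-\pi(h)\le\frac{\log2}{4\log(e(n-1))}.$$
Theorem 2.1 therefore contains both of their results for $n\ge4$. At $n=152{,}000$, the permitted tail mass grows from $0.013$ to $0.5$ for PG and to about $0.21$ for NPG.

A somewhat larger head gives an exact comparison at any step size.

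**Theorem 2.2.** *From the same current policy $\pi$, rollout policy and batch, take one step of (1) with thresholds $\varepsilon$ and one with thresholds $\varepsilon'$, where $\varepsilon'_{\rm low}\le\varepsilon_{\rm low}$ and $\varepsilon'_{\rm high}\ge\varepsilon_{\rm high}$. Call the resulting policies $\pi^\varepsilon$ and $\pi^{\varepsilon'}$. Suppose an action $h$ lies in none of the clipping sets and has probability at least $3/4$ under $\pi$, $\pi^\varepsilon$ and $\pi^{\varepsilon'}$. Then $\mathcal H(\pi^{\varepsilon'})\ge\mathcal H(\pi^\varepsilon)$.*

Appendix A proves both theorems.

### 2.3 Long-run analysis of entropy

The long run is governed by what happens when a rare action is sampled. If its advantage is $A$, its log-odds against the head change by approximately $\psi(A):=x_m$, where
$$x_0=0,\qquad x_{j+1}=x_j+2\eta Ae^{x_j}\chi(e^{x_j},A).\tag{2}$$
For $a\ne h$, let $A^{h,a}$ have the law of $A_1$ given $a_1=a$ and $a_2=\dots=a_K=h$. Define
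$$\xi_{h,a}=\psi(A^{h,a}),\qquad\lambda_{h,a}=\mathbb E\,\xi_{h,a},\qquad M_{h,a}(s)=\mathbb E\,e^{-s\xi_{h,a}}.$$

If $A>0$, recursion (2) increases and freezes once it passes $\log(1+\varepsilon_{\rm high})$. If $A<0$, it decreases and freezes once it passes $\log(1-\varepsilon_{\rm low})$. Hence
$$\psi(A)\text{ is nondecreasing in }\varepsilon_{\rm high}\text{ and nonincreasing in }\varepsilon_{\rm low}.\tag{3}$$

**Assumption 2.3 (No ties).** For each $h\neq a$, recursion (2) with $A=A^{h,a}$ almost surely has $e^{x_j}\notin\{1-\varepsilon_{\rm low},1+\varepsilon_{\rm high}\}$ for all $j<m$.

A tie has positive probability only if a clipping boundary is an atom of an unclipped iterate. The assumption therefore excludes at most countably many values of each threshold. It places no condition on the policy.

**Theorem 2.4 (Arbitrary rewards).** *Under Assumption 2.3, let $\mathcal C_h$ be the event that $\pi_t(h)\to1$.*

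*(a) If $\lambda_{h,a}>0$ for some $a\ne h$, then $\mathbb P(\mathcal C_h)=0$ for every initial policy.*

*(b) If $\lambda_{h,a}<0$ for all $a\ne h$, then $\mathbb P(\mathcal C_h)\to1$ as $\pi_0(h)\to1$. Moreover, for every initial policy, almost surely on $\mathcal C_h$,*
$$\mathcal H(\pi_t)=t^{-1+o(1)},\qquad\lim_{T\to\infty}\frac{\mathcal E_T}{\log^2T}=\frac1{nK}\sum_{a\ne h}\frac1{|\lambda_{h,a}|}.$$

The proof is in Appendix C. By (3), a stronger clip-low can only increase this constant, and a stronger clip-high can only decrease it.

### 2.4 Phase diagram for random rewards

With random rewards, the quantities above do not depend on $(h,a)$, so we write $\xi$, $\lambda$ and $M$. The variable $\xi$ is bounded and takes both signs. Thus $M$ is strictly convex, $M(0)=1$, $M'(0)=-\lambda$, and $M(s)\to\infty$ as $s\to\infty$. Define
$$\kappa=\max\{s\ge0:M(s)\le1\}.$$
Then $\kappa>0$ exactly when $\lambda>0$, and $\kappa>1$ exactly when $M(1)<1$. The cumulative entropy guaranteed to a policy that starts without a majority action is
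$$\underline{\mathcal E}_T=\inf\big\{\mathbb E\,\mathcal E_T:\ \max_a\pi_0(a)\le1/2\big\}.$$

**Theorem 2.5 (Main result).** *Assume random rewards and Assumption 2.3. For every $n\ge2$ and every initial policy, statements (a)–(c) hold almost surely.*

*(a) If $\lambda<0$, then $\pi_t$ converges to a deterministic policy and*
$$\lim_{T\to\infty}\frac{\mathcal E_T}{\log^2T}=\frac{n-1}{nK|\lambda|}.$$
*If $\lambda>0$, then $\mathcal H(\pi_t)$ does not tend to zero.*

*(b) The following bounds hold, and they coincide when $n=2$:*
$$\min\{\kappa,1\}\le\liminf_{T\to\infty}\frac{\log\mathcal E_T}{\log T}\le\limsup_{T\to\infty}\frac{\log\mathcal E_T}{\log T}\le\min\Big\{\frac{2(n-1)}n\kappa,\,1\Big\}.$$

*(c) If $\kappa>1$, then $\liminf_T\mathcal E_T/T\ge c$, for a constant $c>0$ independent of $\pi_0$.*

*In addition, for every $n\ge2$:*

*(d) The guaranteed entropy satisfies $\underline{\mathcal E}_T=T^{\min\{\kappa,1\}+o(1)}$.*

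*(e) Both $\lambda$ and $\kappa$ are nondecreasing in $\varepsilon_{\rm high}$ and nonincreasing in $\varepsilon_{\rm low}$.*

Appendix D contains the proof. The boundaries $\lambda=0$ and $\kappa=1$ take a simple form when the inner loop uses many small steps. Put
$$\Gamma=\frac1{\varepsilon_{\rm low}}-\frac1{\varepsilon_{\rm high}},\qquad d_{\rm low}=\frac{\varepsilon_{\rm low}}{1-\varepsilon_{\rm low}},\qquad d_{\rm high}=\frac{\varepsilon_{\rm high}}{1+\varepsilon_{\rm high}},$$
with $d_{\rm low}=\infty$ if $\varepsilon_{\rm low}=1$, and $d_{\rm high}=1$ if $\varepsilon_{\rm high}=\infty$.

**Corollary 2.6.** *Assume random rewards, with $A=A_1$ symmetric about zero and $\nu=\mathbb P(A>0)$. Fix $\tau>0$ and set $\eta=\tau/m$.*

*(a) Suppose $\mathbb P(2\tau|A|>\min\{d_{\rm low},d_{\rm high}\})>0$. For all large $m$, we have $\kappa>1$ if $\Gamma>2$, and $\kappa<1$ if $\Gamma<2$.*

*(b) Suppose $\varepsilon_{\rm low}<1$, $\varepsilon_{\rm high}<\infty$, and $2\tau|A|\ge\max\{d_{\rm low},d_{\rm high}\}$ whenever $A\ne0$. As $m\to\infty$,*
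$$\lambda\to\nu\log\big[(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})\big],$$
*and this limit has the sign of $\Gamma-1$. Also, $\kappa$ tends to the largest root $s\ge0$ of*
$$(1+\varepsilon_{\rm high})^{-s}+(1-\varepsilon_{\rm low})^{-s}=2.$$

See Appendix E for the proof. When both clips are on, the hypothesis of (a) says that a rare action sometimes reaches a clip. Subject to this, the boundary $\Gamma=2$ does not depend on the advantage law, the group size, the vocabulary or $\tau$.

## 3 Consequences for common clipping settings

**Random rewards.** Take fair binary rewards in the group model, so that $A$ is symmetric and $|A|\ge1/K$ whenever $A\neq0$. Let $\tau>K/8$, take $m$ large, and assume no ties. At $\varepsilon_{\rm low}=0.2$, the limiting critical values of $\varepsilon_{\rm high}$ are $1/4$ and $1/3$. The following conclusions hold almost surely, for every $n$ and every initial policy.

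| Setting | $(\varepsilon_{\rm low},\varepsilon_{\rm high})$ | $\Gamma$ | Long-run behavior |
|---|---|---|---|
| Clip-low off | $(1,\ 0.2)$ | $-4$ | Entropy tends to zero. |
| Symmetric | $(0.2,\ 0.2)$ | $0$ | Entropy tends to zero. |
| DAPO | $(0.2,\ 0.28)$ | $1.43$ | Entropy recovers infinitely often, but its time average tends to zero. |
| Clip-high off | $(0.2,\ \infty)$ | $5$ | Time-averaged entropy stays bounded away from zero. |

The first row follows from the second by monotonicity. In the third row $\kappa\approx0.43$, so the upper exponent in Theorem 2.5(b) is below one for every $n$. The other three rows agree in direction with the random-reward experiments of Park et al. (2025).

**A noiseless verifier.** Suppose $h$ has reward one and every other action has reward zero. Then $\lambda_{h,a}=\psi(-(K-1)/K)<0$, which does not involve $\varepsilon_{\rm high}$. So on runs that converge to the correct action, clip-low is the only clip that affects the leading term of $\mathcal E_T$.

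## 4 Conclusion

The opposing effects of the two clips persist over a whole run and do not require a heavy head. Under random rewards, their balance separates collapse, intermittent recovery and sustained entropy.

The long-run theorems concern tabular logits, plain gradient steps and a reused batch. They do not cover NPG, Adam or shared parameters, and their unspecified constants may depend on $n$. For $n\ge3$ and $0<\kappa<1$, we determine the worst-case exponent exactly but only bound the exponent from a fixed initial policy. On the boundaries $\lambda=0$ and $\kappa=1$, we obtain the exponent and no finer asymptotics.

## A One-step analysis: Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** For the inequalities, it suffices to show $G(a)\ge0$ for every $a\ne h$. Write $H=\mathcal H(\pi)$.

*Policy gradient.* We use the convexity argument of YSS et al. (2026). Let $g(x)=x(\log x+H)$ and $v=\sum_b\pi(b)^2$. Jensen's inequality gives $v\ge e^{-H}$ and
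$$\sum_b\pi(b)g(\pi(b))\ge g(v)\ge0=g(0).$$
By convexity, $g\le g(v)$ on $[0,v]$. Hence $G^{\rm PG}(a)\ge0$ whenever $\pi(a)\le v$. If $\pi(h)\ge1/2$ and $a\ne h$, this condition holds, because $\pi(a)-\pi(a)^2\le1/4\le\pi(h)^2$.

*Natural policy gradient.* Let $L=\log n$, $\delta=1-\pi(h)$ and $x=\pi(a)$. Then $\delta\le(\log L)/L\le1/e$. The entropy of the vector $(1-\delta,x,\delta-x)$ is therefore at most that of $(1-\frac1e,\frac1{2e},\frac1{2e})$, which is less than $1$. Grouping the actions other than $h$ and $a$ gives $H\le1+(\delta-x)L$. Since $\log x-xL\le-\log L-1$,
$$\log x+H\le\delta L-\log L\le0.$$

*Sharpness.* For PG, take $p\in(1/3,1/2)$, set $\pi(h)=\pi(a)=p$, and spread the remaining mass evenly. The policy is nonuniform with largest probability $p$, so $f=\log p+H>0$. The other values of $Q_\pi$ are negative, because $\sum_bQ_\pi(b)=0$. Thus $G^{\rm PG}(a)<(2p^2-p)f<0$.

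For NPG, take $\delta=(1+\zeta)(\log L)/L$ and $\pi(a)=1/L$, and spread the remaining tail mass evenly. Then
$$H\ge(\delta-1/L)\log(n-2)=(1+\zeta+o(1))\log L,$$
so $G^{\rm NPG}(a)<0$ for large $n$.

In either example, let $A$ be an independent uniform sign, and take $\pi_{\rm old}$ proportional to $\pi$ away from $a$. Choosing $\pi_{\rm old}(a)<\pi(a)/(1+\varepsilon_{\rm high})$ gives $Y=\{a\}$ and $I_{\rm high}<0$. Choosing $\pi_{\rm old}(a)\in(\pi(a)/(1-\varepsilon_{\rm low}),1)$ gives $X=\{a\}$ and $I_{\rm low}<0$. This interval is nonempty since $\pi(a)<1/2$. ∎

**Proof of Theorem 2.2.** Passing from $\varepsilon$ to $\varepsilon'$ cannot decrease $A\chi(r,A)$, and leaves it unchanged for samples of $h$. The updated logits therefore differ by $\sum_{a\ne h}c_a(e_a-\pi)$, with all $c_a\ge0$.

Let $q$ be the policy at a point on the segment between the two updated logit vectors. Since $\log\pi_\theta(h)$ is concave in $\theta$, we have $q(h)\ge3/4$. Put $f=\log q(h)+\mathcal H(q)\ge0$. Then $Q_q(b)\le q(b)f$ for all $b$. These values sum to zero, so also $Q_q(b)\ge-f$. For $a\neq h$, the derivative of entropy at this point in direction $e_a-\pi$ is
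$$\sum_b\pi(b)Q_q(b)-Q_q(a)\ge f\big[\pi(h)q(h)-(1-\pi(h))-(1-q(h))\big]\ge f\Big(\frac9{16}-\frac12\Big)\ge0.$$
Integrating along the segment proves the claim. ∎

## B Estimates for one rollout

Assumption 2.3 is in force in Appendices B–D. We write $\Delta$ for the change over one rollout. Positive constants $c,C$ may change from line to line. They may depend on the model and on auxiliary exponents, but not on time or on the policy. All $O(\cdot)$ and $o(\cdot)$ terms in this appendix are uniform over policies. We write $x\asymp y$ for $cy\le x\le Cy$.

**Lemma B.1.** *Consider a rollout from $\pi=\pi_\theta$.*

*(i) There is a constant $B$ with $\|\phi_j-\theta\|_\infty\le B$ for all $j\le m$.*

*(ii) If $a$ is not sampled, then $|\Delta\theta_a|\le C\pi(a)$. Consequently $\mathbb E|\Delta\theta_a|\le C\pi(a)$ for all $a$, and $\mathbb E\|\Delta\theta\|_\infty\le C(1-\pi(h))$ for all $h$.*

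*Now fix $a\ne h$ and let $\delta=1-\pi(h)\to0$.*

*(iii) Given that all samples equal $h$, the mean of $\Delta\theta_a$ is $O(\delta\pi(a))$.*

*(iv) Given that one sample equals $a$ and the others equal $h$, we have $\Delta\theta-\frac12\psi(A)(e_a-e_h)\to0$ in $L^1$, where $A$ is the advantage of the sample $a$.*

*(v) Unconditionally, $\mathbb E\,\Delta\theta_a=K\pi(a)\big(\lambda_{h,a}/2+o(1)\big)$.*

*Proof.* (i) Let $A_{\max}$ bound the advantages. If $\|\phi_j-\theta\|_\infty\le B_j$, all ratios are at most $e^{2B_j}$. So we may take $B_0=0$, $B_{j+1}=B_j+\eta KA_{\max}e^{2B_j}$ and $B=B_m$. In particular, $\pi_{\phi_j}(b)\asymp\pi(b)$ for all $b$.

(ii) If $a$ is absent, each step changes its logit by a bounded multiple of $\pi_{\phi_j}(a)$. The action is present with probability at most $K\pi(a)$. For the last claim, use $\Delta\theta_h=-\sum_{a\ne h}\Delta\theta_a$.

(iii) Since $e_h-\pi_{\phi_j}=O(\delta)$, we have $\phi_j-\theta=O(\delta)$. All ratios are then $1+O(\delta)$, and nothing is clipped for small $\delta$. Hence
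$$\Delta\theta_a=-m\eta\,\pi(a)\sum_iA_i+O(\delta\pi(a)).$$
In both models, $\sum_iA_i$ has conditional mean zero.

(iv) The conditional law of the advantages does not depend on $\pi$. Fix a realization without ties and any sequence of policies with $\delta\to0$. We show by induction that $\phi_j-\theta\to\frac12x_j(e_a-e_h)$. If this holds at step $j$, the ratio of $a$ satisfies
$$\frac{e^{(\phi_j-\theta)_a}}{\sum_b\pi(b)e^{(\phi_j-\theta)_b}}\to e^{x_j}.$$
Since there is no tie, its clipping indicator eventually equals $\chi(e^{x_j},A)$. Also $e_a-\pi_{\phi_j}\to e_a-e_h$, and the samples of $h$ contribute $O(\delta)$. Comparing (1) with (2) gives the claim at step $j+1$. Bounded convergence gives convergence in $L^1$, which is uniform because the sequence of policies was arbitrary.

(v) The batches in (iv) have probability $K\pi(a)(1-\delta)^{K-1}$ and give the main term. Those in (iii) contribute $O(\delta\pi(a))$. Batches containing $a$ and a second sample different from $h$ have probability $O(\delta\pi(a))$ and bounded increments. The remaining batches omit $a$ and have probability $O(\delta)$, so by (ii) they contribute $O(\delta\pi(a))$. ∎

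Next we construct Lyapunov functions. Let $h$ be a most likely action, and from now on put $\delta=1-\max_a\pi(a)$. For $\gamma\in(0,1]$, define
$$D=\theta_h-\frac1\gamma\log\sum_{a\ne h}e^{\gamma\theta_a}.$$
A most likely action maximizes this expression over $h$, so $D$ is globally $2$-Lipschitz in the sup norm. Since $\pi(h)\ge1/n$ and $\delta/n\le\max_{a\ne h}\pi(a)\le\delta$, we have $e^D\asymp1/\delta$. Over one rollout, $\delta$ changes by a factor of at most $e^{2\|\Delta\theta\|_\infty}\le e^{2B}$. In particular, the most likely action cannot change in one rollout when $\delta$ is small.

For $a\ne h$, set
$$q_a=\frac{\pi(a)}\delta,\qquad w_a=\frac{\pi(a)^\gamma}{\sum_{b\ne h}\pi(b)^\gamma},\qquad\omega=\sum_{a\ne h}q_aw_a.$$
The probability vectors $q$ and $w$ are similarly ordered, so Chebyshev's sum inequality gives $\omega\ge1/(n-1)$.

**Lemma B.2.** *Let $W=e^{sD}\asymp\delta^{-s}$. In each case below, for every sufficiently small $\gamma$ there are $c,\delta_*>0$ such that the stated bound holds whenever $\delta\le\delta_*$.*

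*(i) If $\lambda_{h,a}<0$ for all $a\ne h$, and $s<0$ is close enough to zero, then $\mathbb E\Delta W\le-c\delta W$.*

*(ii) If rewards are random and $0<s<\kappa$, then $\mathbb E\Delta W\le-c\delta W$.*

*(iii) If rewards are random, $\omega_0\in[0,1]$ and $s(1+\omega_0)/2>\kappa$, then $\mathbb E\Delta W\ge c\delta W$ at policies with $\omega\ge\omega_0$.*

*Proof.* With $h$ fixed, $D$ has bounded first and second derivatives. On batches consisting only of $h$, Lemma B.1(ii) and (iii) show that $\Delta\theta$ is $O(\delta)$ and has mean $O(\delta^2)$. These batches contribute $O(\delta^2)$ to $\mathbb E[e^{s\Delta D}-1]$. So do batches with at least two samples different from $h$, since their probability is $O(\delta^2)$.

The displacement $\frac12\xi(e_a-e_h)$ changes $D$ by
$$-\frac\xi2-\frac1\gamma\log\big(1+w_a(e^{\gamma\xi/2}-1)\big)=-\frac{1+w_a}2\,\xi+O(\gamma),$$
uniformly over bounded $\xi$ and $w_a\in[0,1]$. Lemma B.1(iv) now gives
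$$\frac{\mathbb E\Delta W}{K\delta W}=\sum_{a\ne h}q_aM_{h,a}\Big(\frac{s(1+w_a)}2\Big)-1+O(\gamma)+o(1).\tag{4}$$
The constant in $O(\gamma)$ does not depend on $\gamma$, and $o(1)$ refers to $\delta\to0$ with $\gamma$ fixed.

In case (i), $M_{h,a}'(0)>0$, so every $M_{h,a}$ is strictly below one on the compact interval $[s,s/2]$. In case (ii), strict convexity gives $M<1$ on $[s/2,s]$. In case (iii), $M$ is increasing on $[\kappa,\infty)$, so Jensen's inequality bounds the sum in (4) below by
$$M\big(s(1+\omega)/2\big)\ge M\big(s(1+\omega_0)/2\big)>1.$$
In each case the gap from one does not depend on $\gamma$. Choose $\gamma$, and then $\delta_*$, so that the errors in (4) are less than half of this gap. ∎

**Lemma B.3.** *Assume random rewards. For every $\delta'\in(0,1/2)$ there are $N\ge1$ and $p>0$ such that, from any policy, $\mathbb P(\delta_t\le\delta'\text{ for some }t\le N)\ge p$.*

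*Proof.* For some $\alpha>0$, the event $\{A_1\ge\alpha,\ A_2,\dots,A_K\le0\}$ has probability $p_0>0$. This is clear for $K=1$. In the group model, take $R_1$ near the top of its support and the other rewards near the bottom.

Suppose $\delta>\delta'$. With probability at least $p_0(\delta')^{K-1}/n$, this event occurs together with $a_1=h$ and $a_2,\dots,a_K\ne h$. Consider an inner iterate with policy $\tilde\pi$ under which $h$ is most likely, and let $b\ne h$. The first sample changes the logit gap between $h$ and $b$ by a nonnegative multiple of $1-\tilde\pi(h)+\tilde\pi(b)$. Sample $i\ge2$ changes it by a nonnegative multiple of $\tilde\pi(h)-\tilde\pi(b)+\mathbf 1_{a_i=b}$.

By induction, no gap decreases and $h$ remains most likely. The first step is unclipped and increases every gap by at least $\eta\alpha\delta'$. So the odds $\delta/(1-\delta)$ are multiplied by at most $e^{-\eta\alpha\delta'}$. They start below $n$, so a bounded number of such rollouts suffices. ∎

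## C Proof of Theorem 2.4

Write $\mathbb E_t$ for expectation given the history before rollout $t$. We use three standard facts (Hall and Heyde, 1980, Chapter 2).

- **(M1)** If $Y_t\ge0$ is adapted, then $\sum_tY_t<\infty$ almost surely on the event $\sum_t\mathbb E_tY_{t+1}<\infty$.
- **(M2)** If a square-integrable martingale has predictable quadratic variation at most $CS_t$, where $S_t\to\infty$, then it is $o(S_t)$ almost surely.
- **(M3)** If martingale differences $Y_t$ satisfy $\sum_{t\ge1}t^{-\beta}\mathbb E|Y_t|^\beta<\infty$ for some $\beta\in(1,2]$, then $\sum_{t\le T}Y_t=o(T)$ almost surely.

Define $Z_t=\sum_be^{\theta_{t,b}}$, $S_a(t)=\sum_{u<t}\pi_u(a)$ and $\sigma_t=\sum_{u<t}1/Z_u$. The logits sum to zero, so $Z_t\ge1$. For every action $a$,
$$\sigma_t=\sum_{u<t}\pi_u(a)e^{-\theta_{u,a}}.\tag{5}$$

**Lemma C.1.** *Almost surely, $\sigma_t\to\infty$ and $S_a(t)\to\infty$ for every $a$.*

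*Proof.* Lemma B.1(i) and (ii) give
$$\mathbb E_t\big|e^{-\theta_{t+1,a}}-e^{-\theta_{t,a}}\big|\le Ce^{-\theta_{t,a}}\pi_t(a)=C/Z_t.$$
On $\{\sigma_\infty<\infty\}$, fact (M1) shows that every $e^{-\theta_{t,a}}$ is bounded. The logits are then bounded below and sum to zero, so they are bounded. Thus $Z_t$ is bounded, which contradicts $\sigma_\infty<\infty$.

On $\{S_a(\infty)<\infty\}$, Lemma B.1(ii) and (M1) show that $\theta_{t,a}$ has a finite limit. By (5), this again forces $\sigma_\infty<\infty$. ∎

**Proof of (a).** The martingale part of $\theta_{t,a}$ has predictable quadratic variation at most $CS_a(t)$. By (M2), Lemma C.1 and Lemma B.1(v), almost surely on $\mathcal C_h$,
$$\theta_{t,a}=\big(K\lambda_{h,a}/2+o(1)\big)S_a(t)\qquad(a\ne h).\tag{6}$$
The increments of $S_a$ lie in $[0,1]$. So for each real $b$, the sum $\sum_{u<t}\pi_u(a)e^{bS_a(u)}$ is within a factor $e^{|b|}$ of $\int_0^{S_a(t)}e^{bx}\,dx$. If $\lambda_{h,a}>0$, then (5) and (6) give $\sigma_\infty<\infty$ on $\mathcal C_h$. By Lemma C.1, $\mathbb P(\mathcal C_h)=0$.

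**Proof of (b).** Take $s<0$, $W$ and $\delta_*$ from Lemma B.2(i), with $\delta_*$ small enough that the most likely action cannot change in one rollout. Suppose $\pi_0(h)\ge1-\delta_*$, and let $\rho$ be the first time that $\delta_t>\delta_*$. Then
$$W_{t\wedge\rho}+c\sum_{u<t\wedge\rho}\delta_uW_u$$
is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\rho<\infty)\le C(\delta_0/\delta_*)^{|s|}$. On $\{\rho=\infty\}$, we have $\sum_u\delta_u^{1+|s|}<\infty$ almost surely, so $\mathcal C_h$ occurs. This proves the first claim.

Now take any initial policy and work on $\mathcal C_h$. The integral comparison, (5) and (6) give
$$\log\sigma_t\sim\tfrac12K|\lambda_{h,a}|\,S_a(t)\sim-\theta_{t,a}\qquad(a\ne h).$$
Since the logits sum to zero, $\theta_{t,h}\sim(n-1)\log\sigma_t$, and so $Z_t=\sigma_t^{n-1+o(1)}$. The increments of $\sigma$ are at most one, so a second integral comparison gives
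$$t=\sum_{u<t}Z_u(\sigma_{u+1}-\sigma_u)=\sigma_t^{n+o(1)}.$$
It follows that, for $a\neq h$,
$$-\log\pi_t(a)\sim\log t,\qquad S_a(t)\sim\frac{2\log t}{nK|\lambda_{h,a}|}.$$
The head contributes at most $1-\pi_t(h)$ to the entropy. Therefore
$$\mathcal H(\pi_t)\sim(\log t)\sum_{a\ne h}\pi_t(a)=t^{-1+o(1)}.$$
Finally, summation by parts shows that $S_a(t)\sim b\log t$ implies $\sum_{1\le t<T}\pi_t(a)\log t\sim\frac b2\log^2T$. Summing over $a\ne h$ gives the stated limit. ∎

## D Proof of Theorem 2.5

Part (e) follows from (3) and the definitions of $\lambda$ and $\kappa$. For the other parts, we use the elementary bounds
$$\delta\le\mathcal H(\pi)\le\delta\log(en/\delta).\tag{7}$$

**Step 1: part (a).** Suppose $\lambda<0$, and let $\mathcal C=\bigcup_h\mathcal C_h$. By Lemma B.3 and Theorem 2.4(b), there is $p'>0$ such that $\mathbb P(\mathcal C)\ge p'$ from every initial policy. The Markov property gives $\mathbb E_t\mathbf 1_{\mathcal C}\ge p'$ for all $t$. Lévy's zero–one law then gives $\mathbb P(\mathcal C)=1$, and Theorem 2.4(b) supplies the limit.

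Suppose $\lambda>0$. If $\mathcal H(\pi_t)\to0$, then $\delta_t\to0$ and the most likely action is eventually constant. So $\mathcal C$ occurs, and this has probability zero by Theorem 2.4(a).

**Step 2: lower bounds in (b) and (d).** If $\kappa=0$, use $\mathcal E_T\ge\mathcal H(\pi_0)\ge\delta_0$. Otherwise fix $0<\beta<\kappa$ and let $W=e^{\beta D}$ be as in Lemma B.2(ii). When $\delta_t>\delta_*$, both $W_{t+1}$ and $\delta_t^{1-\beta}$ are bounded. So at every policy,
$$\mathbb E_t\Delta W_t\le-c_1\delta_t^{1-\beta}+C_1\mathbf 1_{\delta_t>\delta_*}.\tag{8}$$
Let $L_t=\#\{u<t:\delta_u>\delta_*\}$. By (7), $\mathcal E_T\ge\delta_*L_T$.

Assume also that $\beta<1$, and fix an integer $k\ge1$. The process
$$W_t+c_1\sum_{u<t}\delta_u^{1-\beta}+C_1(k-L_t),$$
stopped when $L_t$ reaches $k$, is a nonnegative supermartingale. On $\{L_T<k\}$ it reaches $cT^\beta$ by time $T$. Indeed, either $\delta_u\le1/T$ for some $u<T$, in which case $W_u\ge cT^\beta$, or else $\sum_{u<T}\delta_u^{1-\beta}\ge T^\beta$. The maximal inequality gives
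$$\mathbb P(L_T<k)\le C(W_0+k)T^{-\beta}.\tag{9}$$

Take $k=\lceil T^{\beta'}\rceil$ with $0<\beta'<\beta$, and apply the Borel–Cantelli lemma along $T=2^j$. Since $\mathcal E_T$ is nondecreasing, $\liminf\log\mathcal E_T/\log T\ge\beta'$ almost surely.

If $\max_a\pi_0(a)\le1/2$, then $W_0\le C$. Taking $k=\lfloor cT^\beta\rfloor$ with $c$ small makes (9) at most $1/2$ for large $T$, uniformly in $\pi_0$. Hence $\underline{\mathcal E}_T\ge cT^\beta$ for large $T$. Letting $\beta'$ and $\beta$ increase to $\min\{\kappa,1\}$ proves both lower bounds.

**Step 3: part (c).** Fix $1<\beta<\min\{\kappa,2\}$. Choose $\gamma$ and $\delta_*$ so that (8) holds for both exponents $\beta$ and $1$. Summing (8) with exponent $\beta$ gives
$$\sum_{t<T}\mathbb E\,\delta_t^{1-\beta}\le C(W_0+T).$$
Let $U=e^D$. Since $D$ is Lipschitz, Lemma B.1(i) and (ii) give
$$\mathbb E_t|\Delta U_t|^\beta\le CU_t^\beta\,\mathbb E_t\|\Delta\theta_t\|_\infty\le C\delta_t^{1-\beta}.$$
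Summing over dyadic blocks shows that $\sum_{t\ge1}t^{-\beta}\mathbb E|\Delta U_t|^\beta<\infty$. By (M3), the martingale part of $U_T$ is $o(T)$. Now (8) with exponent $1$ gives
$$0\le U_T\le U_0-c_1T+C_1L_T+o(T).$$
Thus $\liminf\mathcal E_T/T\ge\delta_*c_1/C_1$, and this constant does not depend on $\pi_0$.

**Step 4: an upper bound in expectation.** Fix $\beta\in(0,1)$ and $\omega_0\in[0,1]$ with $\beta(1+\omega_0)/2>\kappa$. Take $\gamma$, $W=e^{\beta D}$ and $\delta_*$ from Lemma B.2(iii). Choose $W_*$ so that $W>W_*$ implies $\delta\le\delta_*$. Choose $\delta'$ so that $\delta\le\delta'$ implies $W\ge W_*+1$, and take $N$ and $p$ from Lemma B.3.

We claim that, if $\omega_t\ge\omega_0$ holds surely for all $t\le T+N$, then
$$\mathbb E\,\mathcal E_T\le C(1/\delta_0+T)^\beta.\tag{10}$$

Let $V=\max(W-W_*,0)$. If $W_t>W_*$, then $\mathbb E_tV_{t+1}\ge V_t+c\delta_t^{1-\beta}$. Otherwise $V_t=0$. So $V$ is a submartingale up to time $T+N$. When $V_t=0$ and $t<T$, Lemma B.3 and optional stopping give $\mathbb E_tV_{t+N}\ge p$. By (7), $\mathcal H(\pi)\le C\delta^{1-\beta}\le C$. In both cases, therefore,
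$$\mathbb E_tV_{t+N}\ge V_t+c\,\mathcal H(\pi_t)\qquad(t<T).$$
Taking expectations and summing gives
$$c\,\mathbb E\,\mathcal E_T\le\sum_{t=T}^{T+N-1}\mathbb EW_t.$$
By Lemma B.1(i) and (ii),
$$\mathbb E_t\frac1{\delta_{t+1}}\le\frac{\mathbb E_te^{2\|\Delta\theta_t\|_\infty}}{\delta_t}\le\frac1{\delta_t}+C.$$
Jensen's inequality now gives $\mathbb EW_t\le C(1/\delta_0+t)^\beta$, which proves (10).

**Step 5: upper bounds in (b) and (d).** The exponent is always at most one, since $\mathcal E_T\le T\log n$.

For (b), suppose $2(n-1)\kappa/n<\beta<1$. We may take $\omega_0=1/(n-1)$, for which $\omega_t\ge\omega_0$ always holds. So (10) is valid for every $T$. Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ give $\limsup\log\mathcal E_T/\log T\le\beta$ almost surely. Let $\beta$ decrease to $2(n-1)\kappa/n$.

For (d), suppose $\kappa<\beta<1$, and choose $\omega_0<1$ with $\beta(1+\omega_0)/2>\kappa$. Given $T$, start with equal logits for actions $1$ and $2$, and with all other logits lower by $\Lambda$. Then $\max_a\pi_0(a)\le1/2$.

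By Lemma B.1(i), up to time $T+N$ every other action has probability at most
$$e^{-\Lambda+2B(T+N)}\min\{\pi_t(1),\pi_t(2)\}.$$
For large $\Lambda$, both $q$ and $w$ are therefore almost entirely concentrated on the less likely of actions $1$ and $2$. Hence $\omega_t\ge\omega_0$ throughout this period. (For $n=2$, we always have $\omega_t=1$.) The constant in (10) does not depend on $\Lambda$ or $T$, so $\underline{\mathcal E}_T\le C(2+T)^\beta$. Letting $\beta$ decrease to $\kappa$ completes the proof. ∎

## E Proof of Corollary 2.6

Put $z_j=e^{-x_j}$, and first suppose $\varepsilon_{\rm high}<\infty$. On an unclipped step of (2), we have $z_j\ge1/(1+\varepsilon_{\rm high})$. Therefore
$$z_{j+1}=z_j\exp(-2\eta A/z_j)=z_j-2\eta A+O(\eta^2),$$
uniformly over bounded $A$. So $z_j=1-2j\eta A+O(1/m)$ until the sequence leaves $[1-d_{\rm high},1+d_{\rm low}]$. It then freezes within $O(1/m)$ of the endpoint it crossed. Hence, uniformly over bounded $A$,
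$$e^{-\psi(A)}\to\operatorname{clip}(1-2\tau A,\ 1-d_{\rm high},\ 1+d_{\rm low}).\tag{11}$$

The limit also holds pointwise and boundedly when $\varepsilon_{\rm high}=\infty$. If $2\tau A<1$, a large finite upper threshold is not reached for large $m$, so the finite case applies. If $2\tau A\ge1$, then (3) gives $\limsup e^{-\psi(A)}\le1/(1+\varepsilon)$ for every finite $\varepsilon$, so the limit is zero.

(a) By (11) and the symmetry of $A$,
$$M(1)-1\to\tfrac12\,\mathbb E\big[\min\{2\tau|A|,d_{\rm low}\}-\min\{2\tau|A|,d_{\rm high}\}\big].$$
Under the hypothesis, this limit has the sign of $d_{\rm low}-d_{\rm high}$. Since $1/d_{\rm low}-1/d_{\rm high}=\Gamma-2$, for large $m$ we have $M(1)<1$ if $\Gamma>2$, and $M(1)>1$ if $\Gamma<2$. These give $\kappa>1$ and $\kappa<1$, respectively.

(b) By (11), $\xi$ converges uniformly to $\log(1+\varepsilon_{\rm high})$ on $\{A>0\}$ and to $\log(1-\varepsilon_{\rm low})$ on $\{A<0\}$. It is zero on $\{A=0\}$. This gives the limit of $\lambda$. Its sign follows from
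$$(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})-1=\varepsilon_{\rm low}\varepsilon_{\rm high}(\Gamma-1).$$
Also, for every $s$,
$$M(s)-1\to\nu\big[(1+\varepsilon_{\rm high})^{-s}+(1-\varepsilon_{\rm low})^{-s}-2\big].$$
Let $\kappa_\infty$ be the largest nonnegative root of this strictly convex limit. The limit is negative on $(0,\kappa_\infty)$ and positive beyond $\kappa_\infty$. Since $\{s\ge0:M(s)\le1\}=[0,\kappa]$, it follows that $\kappa\to\kappa_\infty$. ∎
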